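# The Optimal Number of Noisy Evaluations in Monte Carlo Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target distributions are often products of many factors, each of which can be evaluated only with noise. Noisy importance sampling then pays, for each effective sample, a cost that is quadratic in the length of the product. We determine how many evaluations are really needed, and of which factors, for every finite model with $n$ factors under lognormal noise. Suppose that the covariance matrix of the factor indicators is bounded by $\mathrm{diag}(d_1,\dots,d_n)$. Then $d_a(M+O(\log n))$ evaluations of each factor $a$, at unit noise power, give an exact sample from the target. They also give unbiased estimators of all its integrals that are as accurate as $M$ independent samples. Conversely, the covariance bound is necessary: no adaptive method, biased or not, improves the leading term. The term $\log n$ cannot be removed.

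## 1 Introduction

Densities that can be evaluated only stochastically arise in latent variable models [2], in the filtering of continuous-time processes [3] and in statistical physics [4, 5]. The standard tools are noisy importance sampling (IS) and pseudo-marginal Markov chain Monte Carlo [6]. Their tuning is well understood: the estimated log-density should have variance of order one [2, 7]. If the density is a product of $T$ noisy factors, this rule costs of order $T^2$ evaluations per sample. Llorente, Martino, Read and Delgado-Gómez [1] asked where the evaluations should be placed. They derived the proposals that minimize the variance of noisy IS, and interpreted them as acquisition densities.

These analyses optimize within one family of algorithms. Here we optimize over all algorithms, for every finite model with $n$ noisy factors. Our main result, Theorem 3, shows that the least total budget that guarantees an effective sample size $M$ lies between
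$$(M-CM^{3/4})\,N^*\qquad\text{and}\qquad n+(M+C\log 3n)\,N^* .$$
Here $C$ is a universal constant and $N^*$ is the value of an explicit convex program, whose solution is the optimal acquisition density. The value $N^*$ can be linear in $n$ in models where noisy IS has quadratic cost. The upper bound is attained by a method with no bias at all, and the logarithm is necessary.

For a fixed model and $M\to\infty$, the leading term is the one suggested by the Cramér–Rao inequality. Inserting estimates of the factors into the target may need $M$ of order $n$ to reach it. We show that the threshold is of order $\log n$, with no assumption on sparsity or on the strength of the interactions. Throughout, cost means the number of noisy evaluations. We do not bound the arithmetic performed on them.

## 2 Background

### 2.1 Factorized targets

Let $\mathcal X$ be a finite set, for example a set of particles or of paths through particles. We consider
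$$p_\theta(x)=g(x)\prod_{a=1}^n e^{\theta_a\phi_a(x)},\qquad Z(\theta)=\sum_x p_\theta(x),\qquad \bar p_\theta=\frac{p_\theta}{Z(\theta)}. \tag{1}$$
The function $g>0$ is known, and the log-factors $\theta\in\mathbb R^n$ are unknown. The known indicator $\phi_a(x)\in\{0,1\}$ says whether factor $a$ is present at $x$. We assume that no $\phi_a$ is constant, since such a factor cancels in $\bar p_\theta$.

Every finite graphical model with positive potentials has this form, with one index $a$ for each configuration of each clique. The choice $\phi_a(x)=\mathbf 1\{x=a\}$ gives one unknown value per point, as in [1].

We write $\bar p_\theta(f)=\sum_xf(x)\bar p_\theta(x)$, and
$$\mu(\theta)=\nabla\log Z(\theta)=\bar p_\theta(\phi),\qquad \Sigma(\theta)=\nabla^2\log Z(\theta)=\mathrm{Cov}_{\bar p_\theta}(\phi).$$
For a vector $d$, put $D=\mathrm{diag}(d)$. We say that $d$ **dominates** on a set $B\subseteq\mathbb R^n$ if $\Sigma(z)\preceq D$ for all $z\in B$.

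The constant vector $n/4$ always dominates on $\mathbb R^n$, since $\mathrm{tr}\,\Sigma\le n/4$. Any vector that dominates on $\mathbb R^n$ has $d_a\ge1/4$, since $\mu_a(z)=1/2$ for some $z$.

We put $\ell=\log(3n)$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

### 2.2 Noisy framework

An evaluation of factor $a$ returns an independent realization
$$\widetilde m_a=e^{\theta_a+\epsilon},\qquad \epsilon\sim\mathcal N(-\gamma_a^2/2,\gamma_a^2),$$
with known noise power $\gamma_a^2>0$. This is the lognormal model of [1, Example 4] and [2, 7]. Equivalently, we observe a $\mathcal N(\theta_a,\gamma_a^2)$ variable.

**Schemes.** A *scheme* requests evaluations one at a time. Its choices may depend on all previous answers and on private randomness. It eventually stops and returns a probability measure $\widehat p$ on $\mathcal X$, such as a set of weighted samples. This covers self-normalized noisy IS, pseudo-marginal chains and methods based on emulators.

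Let $N_a$ be the number of evaluations of factor $a$, and assume that it has finite mean for each $\theta$. The scheme has **budget** $R$ if $\mathbb E_\theta N_a\le R_a$ for all $a$ and all $\theta$.

**Accuracy.** The scheme has **effective sample size** (ESS) at least $M$ at $\theta$ if
$$\mathbb E_\theta\big(\widehat p(f)-\bar p_\theta(f)\big)^2\le\frac1M\,\mathrm{Var}_{\bar p_\theta}(f)\qquad\text{for all }f:\mathcal X\to\mathbb R. \tag{2}$$
The right side is the error of $M$ independent samples from the target. The scheme is **exact** if $\mathbb E_\theta\widehat p=\bar p_\theta$ for all $\theta$. By Jensen's inequality, an exact scheme has ESS at least 1.

**Continuous time.** Define $Y_a(j/\gamma_a^2)$ as $\gamma_a^{-2}$ times the sum of the first $j$ Gaussian observations of factor $a$, and interpolate with independent Brownian bridges. Then
$$Y_a(\tau)=\theta_a\tau+W_a(\tau),$$
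where the $W_a$ are independent standard Brownian motions. Reading $Y_a$ up to time $\tau$ costs $\lceil\gamma_a^2\tau\rceil$ evaluations. The word *fresh* will refer to increments of these paths that have not been read before.

**Other noise models.** Appendix A converts bounded noise of unknown distribution into Gaussian noise exactly. Our upper bounds therefore extend to such noise, up to a constant factor.

## 3 Exact Inference with Noisy Factors

Let $S=\mathrm{diag}(s_1,\dots,s_n)$ with all $s_a>0$. Take independent $X\sim\bar p_\theta$ and $u\sim\mathcal N(\theta,S)$, and set
$$z=u+S\big(\phi(X)-\tfrac12\mathbf 1\big). \tag{3}$$
Expand the square in the Gaussian density and use $(\phi_a-\frac12)^2=\frac14$. The joint density of $(X,z)$ is then proportional to
$$p_z(x)\exp\Big(-\tfrac12(z-\theta)^\top S^{-1}(z-\theta)-\tfrac12\mathbf 1^\top z\Big).$$
Hence the conditional law of $X$ and the marginal density $\nu$ of $z$ satisfy
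$$X\mid z\sim\bar p_z,\qquad S\,\nabla\log\nu(z)=\theta-z+S\big(\mu(z)-\tfrac12\mathbf 1\big). \tag{4}$$

The conditional law does not involve $\theta$, so it is enough to sample from $\nu$. In the Langevin diffusion for $\nu$, the unknown $\theta$ enters only as a constant drift added to the Brownian motion. The evaluations provide exactly this sum, so their noise can be used to drive the diffusion. Table 1 combines this observation with coupling from the past [13].

---

**Table 1. Exact inference from noisy evaluations**

**Inputs:** $d\in[1/4,\infty)^n$ and $M\ge1$. Put $t_*=2\log(16n)$.

1. For $k=2,3,\dots$, set $S=2^{-k}D^{-1}$ and build a random map $F_k:\mathcal X\to\mathcal X$ as follows. Stop at the first $k$ for which $F_k$ is constant.

   (a) Read each $Y_a$ for a fresh time $1/s_a$. Let $u_a(0)$ be $s_a$ times the increment.

   (b) Read a fresh segment $Y_a'$ of length $t_*/(2s_a)$, with $Y_a'(0)=0$. Put $\xi_a(t)=2s_aY_a'(t/(2s_a))$, and solve $\mathrm du=-u\,\mathrm dt+\mathrm d\xi$ on $[0,t_*]$.

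   (c) For each $x\in\mathcal X$, solve
   $$\dot v^x=\mu(z^x)-v^x,\qquad z^x=u+S\big(v^x-\tfrac12\mathbf 1\big),\qquad v^x(0)=\phi(x).$$

   (d) Draw independent standard Gumbel variables $(G_y)_{y\in\mathcal X}$, and set
   $$F_k(x)=\arg\max_y\{\log p_{z^x(t_*)}(y)+G_y\}.$$

2. Let $X$ be the value of the constant map $F_2\circ F_3\circ\dots\circ F_k$.

3. Set $S=(MD)^{-1}$. Obtain a fresh $u\sim\mathcal N(\theta,S)$ as in 1(a), and compute $z$ by (3).

**Outputs:** the sample $X$ and the measure $\widehat p=\bar p_z$.

---

The algorithm is exact for every input $d$. Its cost depends on $\Sigma$ only in a box around $\theta$, of the form
$$B_d(\theta)=\big\{z:\ |z_a-\theta_a|\le\sqrt{\ell/d_a}\ \text{ for all }a\big\}.$$

**Theorem 1.** *For every $\theta\in\mathbb R^n$, the algorithm in Table 1 stops almost surely, $X\sim\bar p_\theta$, and $\mathbb E_\theta\widehat p=\bar p_\theta$. If $\lambda\ge1$ and $\lambda d$ dominates on $B_{\lambda d}(\theta)$, then*
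$$\mathbb E_\theta N_a\le1+\gamma_a^2d_a\,(M+C\lambda\ell)\qquad\text{for all }a. \tag{5}$$

*Proof.* We may define all the maps $F_k$ in advance. They use disjoint segments of the paths, so they are independent. The equations in 1(c) have unique solutions because $\mu$ is Lipschitz.

*Each map preserves the target.* By Brownian scaling, $u(0)\sim\mathcal N(\theta,S)$ and $\xi(t)=\theta t+(2S)^{1/2}W(t)$, where $W$ is a standard Brownian motion independent of $u(0)$. Thus $u$ is a stationary Ornstein–Uhlenbeck process. Moreover, by (4),
$$\mathrm dz^x=\big[\theta-u+S(\mu(z^x)-v^x)\big]\mathrm dt+(2S)^{1/2}\mathrm dW=S\,\nabla\log\nu(z^x)\,\mathrm dt+(2S)^{1/2}\mathrm dW.$$
This Langevin equation has Lipschitz drift and leaves $\nu$ invariant.

Let $X'\sim\bar p_\theta$ be independent of the maps. By (3), $z^{X'}(0)$ has law $\nu$, and it is independent of $W$. Hence $z^{X'}(t_*)\sim\nu$. Given this vector, the Gumbel maximizer $F_k(X')$ has law $\bar p_{z^{X'}(t_*)}$. By (4), $F_k(X')\sim\bar p_\theta$.

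*Late maps are usually constant.* Let $\lambda$ be as in the statement. Such a value always exists, since $\lambda=n$ works. We claim that, for a universal $C_0\ge4$,
$$\mathbb P(F_k\text{ is constant})\ge7/8\qquad\text{whenever }2^k\ge C_0\lambda. \tag{6}$$
Write $B=B_{\lambda d}(\theta)$, and let $r_a$ be its half-widths. For these $k$ we have
$$s_a\le1,\qquad r_a^2\ge C_0\ell s_a,\qquad \Sigma\preceq\tfrac12S^{-1}\ \text{ on }B.$$
In particular, $s_a\le\sqrt{s_a}\le r_a$.

The process $(u_a(t)-\theta_a)/\sqrt{s_a}$ has the law of $e^{-t}W_0(e^{2t})$, for a standard Brownian motion $W_0$. On a unit interval, its modulus therefore exceeds $b$ with probability at most $2\exp(-b^2/(2e^2))$. Let $E$ be the event that $|u_a(t)-\theta_a|\le r_a/2$ for all $a$ and all $t\le t_*$. For $C_0$ large enough,
$$\mathbb P(E^c)\le2n\lceil t_*\rceil\exp\big(-C_0\ell/(8e^2)\big)\le1/16.$$
The vector $v^x(t)$ is a convex combination of $\phi(x)$ and values of $\mu$, so it lies in $[0,1]^n$. Hence $|z^x_a-u_a|\le s_a/2$. On $E$, all the paths $z^x$ thus stay in the convex set $B$.

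Fix a state $x_0$ and put $\Delta=v^x-v^{x_0}$. Then $z^x-z^{x_0}=S\Delta$ and $\dot\Delta=\bar\Sigma S\Delta-\Delta$, where $\bar\Sigma$ is the average of $\Sigma$ over the segment from $z^{x_0}$ to $z^x$. On $E$,
$$\frac{\mathrm d}{\mathrm dt}\Delta^\top S\Delta=2(S\Delta)^\top\bar\Sigma\,(S\Delta)-2\Delta^\top S\Delta\le-\Delta^\top S\Delta.$$
Initially $\Delta^\top S\Delta\le n$. By the Cauchy–Schwarz inequality, for every $x$,
$$\|z^x(t_*)-z^{x_0}(t_*)\|_1\le\sqrt n\,\big(\Delta(t_*)^\top S\Delta(t_*)\big)^{1/2}\le ne^{-t_*/2}=1/16.$$
So replacing $x_0$ by $x$ changes the difference between any two scores in 1(d) by at most $1/16$. On $E$, the map is therefore constant if the winner for $x_0$ leads by more than $1/16$.

Condition on $u$, and write $q=\bar p_{z^{x_0}(t_*)}$. The state $y$ wins with such a lead with probability
$$\frac{q(y)e^{-1/16}}{q(y)e^{-1/16}+1-q(y)}\ge q(y)e^{-1/16}.$$
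The sum over $y$ is at least $15/16$. This proves (6), and the algorithm stops almost surely.

*Exactness.* For every $j$, the variable $F_2\circ\dots\circ F_j(X')$ has law $\bar p_\theta$. It equals $X$ if step 1 has stopped by round $j$. Letting $j\to\infty$ gives $X\sim\bar p_\theta$. In step 3, the fresh $u$ is independent of $X$. By (4), $\widehat p$ is the conditional law of $X$ given $z$, so its mean is $\bar p_\theta$.

*Cost.* Round $k$ reads $Y_a$ for time $(1+t_*/2)2^kd_a$. Let $k_0$ be the least $k$ with $2^k\ge C_0\lambda$. By (6), round $k_0+j$ is reached with probability at most $8^{-j}$. The expected time read in step 1 is therefore at most $C\lambda\ell d_a$. Step 3 adds time $Md_a$, and (5) follows. ∎

**Variance of $\widehat p$.** Step 3 inserts estimates of the factors into (1), after a small shift towards one exact sample. We have seen that the shift removes the bias. To bound the variance, we use the Brascamp–Lieb inequality [22]. It states that if a density on a convex set is proportional to $e^{-U}$, with $\nabla^2U\succeq Q\succ0$, then $\mathrm{Var}(I)\le\mathbb E[\nabla I^\top Q^{-1}\nabla I]$ for smooth functions $I$.

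**Theorem 2.** *Suppose that $d$ dominates on a convex set $B$, and that $\delta=\max_x\mathbb P_\theta(z\notin B\mid X=x)<1$ in step 3. Then, for every $f$,*
$$\mathrm{Var}_\theta\big(\widehat p(f)\big)\le\Big(\frac1M+\frac{\delta}{1-\delta}\Big)\mathrm{Var}_{\bar p_\theta}(f).$$

*Proof.* Assume that $\bar p_\theta(f)=0$. Put $V=\bar p_\theta(f^2)$, $I(z)=\bar p_z(f)=\mathbb E[f(X)\mid z]$ and $A=\mathbb E\,I(z)^2$. The law of total variance gives $\mathbb E\,\mathrm{Var}_{\bar p_z}(f)=V-A$. In particular $A\le V$, which settles the case $M=1$.

Let $M>1$. On $B$ we have
$$-\nabla^2\log\nu=MD-\Sigma\succeq(M-1)D.$$
Also $\nabla I(z)=\mathrm{Cov}_{\bar p_z}(\phi,f)$. For $z\in B$, put $h=D^{-1}\nabla I(z)$. Then
$$h^\top Dh=\mathrm{Cov}_{\bar p_z}(h^\top\phi,f)\le\big(h^\top Dh\big)^{1/2}\,\mathrm{Var}_{\bar p_z}(f)^{1/2},$$
so $\nabla I^\top D^{-1}\nabla I\le\mathrm{Var}_{\bar p_z}(f)$. The Brascamp–Lieb inequality for $\nu$ conditioned on $B$ now gives
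$$\mathbb E[I^2;z\in B]\le\frac{V-A}{M-1}+\frac{\mathbb E[I;z\in B]^2}{\nu(B)}.$$
By the definition of $\delta$, we have $\nu(B)\ge1-\delta$ and
$$|\mathbb E[I;z\in B]|=|\mathbb E[f(X);z\notin B]|\le\delta\sqrt V,\qquad \mathbb E[I^2;z\notin B]\le\mathbb E[f(X)^2;z\notin B]\le\delta V.$$
Hence $A\le(V-A)/(M-1)+\delta V/(1-\delta)$. Rearranging gives the claim. ∎

## 4 Optimal Allocation of Noisy Evaluations

We can now state the main result.

**Theorem 3.** *Consider any model (1), any noise powers, and any $M\ge1$.*

*(a) If $d$ dominates on $\mathbb R^n$, then Table 1 is an exact scheme with ESS at least $M$ at every $\theta$, and with budget*
$$R_a=1+\gamma_a^2d_a(M+C\ell).$$

*(b) If a scheme has budget $R$ and ESS at least $M$ at every $\theta$, then*
$$\mathrm{diag}(R_a/\gamma_a^2)\succeq(M-CM^{3/4})\,\Sigma(\theta)\qquad\text{for every }\theta. \tag{7}$$
*If an exact scheme has ESS at least $M$ at a given $\theta$, then*
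$$\mathrm{diag}(\mathbb E_\theta N_a/\gamma_a^2)\succeq M\,\Sigma(\theta). \tag{8}$$

*(c) The term $\ell$ in (a) cannot be improved in general. For every sufficiently large power of two $n$, there is a model in which $d\equiv1/2$ dominates on $\mathbb R^n$, and in which every scheme with budget $R$ and ESS at least $M$ everywhere satisfies*
$$\frac1n\sum_a\frac{R_a}{\gamma_a^2}\ge c\,(M+\log n).$$

Part (a) follows from Theorem 1 with $\lambda=1$ and Theorem 2 with $B=\mathbb R^n$. Part (b) is proved next, and part (c) in Appendix B.

### 4.1 Lower bound for arbitrary schemes

Fix $\theta$ and a direction $h$. Let $P_t$ be the law of a complete run under $\theta+th$. Put
$$\widehat I=\widehat p(h^\top\phi),\qquad \psi(t)=\mathbb E_t\widehat I,\qquad \Lambda(t)=\log Z(\theta+th).$$
The variable $\widehat I$ is bounded and estimates $\Lambda'(t)$, and $\Lambda''(t)=h^\top\Sigma(\theta+th)h$.

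Wald's identity for the log-likelihood ratio (see, e.g., [21]) gives
$$\mathrm{KL}(P_t\,\|\,P_{t+\varepsilon})=\tfrac12\varepsilon^2J(t),\qquad J(t)=\sum_ah_a^2\,\mathbb E_tN_a/\gamma_a^2.$$
Suppose that $\psi$ is differentiable at $t$. Fix $\alpha\in\mathbb R$, and for small $\varepsilon$ apply the inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_PG-\log\mathbb E_Qe^G$ to $G=\log\big(1-\alpha\varepsilon(\widehat I-\psi(t))\big)$. We obtain
$$\tfrac12\varepsilon^2J(t)\ge-\tfrac12\alpha^2\varepsilon^2\,\mathrm{Var}_t(\widehat I)+\alpha\varepsilon^2\psi'(t)+o(\varepsilon^2).$$
Since $\alpha$ is arbitrary,
$$\psi'(t)^2\le J(t)\,\mathrm{Var}_t(\widehat I). \tag{9}$$
This is the sequential Cramér–Rao inequality [20], here with no regularity assumption on the scheme.

For an exact scheme, $\psi=\Lambda'$. Then (9) and (2) give $\Lambda''(0)^2\le J(0)\Lambda''(0)/M$, which is (8).

For a general scheme, we may scale $h$ so that $\sup_zh^\top\Sigma(z)h=1$; if this supremum is zero, there is nothing to prove. Put $J=\sum_ah_a^2R_a/\gamma_a^2$, so that $J(t)\le J$. By Pinsker's inequality, $\psi$ is Lipschitz. From (9) and (2),
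$$|\psi'|\le\sqrt{J/M}\ \text{ almost everywhere},\qquad|\psi-\Lambda'|\le M^{-1/2}.$$
Since $\Lambda''\le1$ on the whole line, the centered variable $h^\top\phi$ is sub-Gaussian with variance proxy 1 under every $\bar p_{\theta+th}$. Its third moment is $\Lambda'''(t)$, so $|\Lambda'''|\le C$. Therefore, for $t>0$,
$$t\Lambda''(0)-Ct^2\le\Lambda'(t)-\Lambda'(0)\le t\sqrt{J/M}+2M^{-1/2}.$$
Take the supremum over $\theta$, which replaces $\Lambda''(0)$ by 1, and set $t=M^{-1/4}$. This yields $\sqrt{J/M}\ge1-CM^{-1/4}$. Hence $J\ge M-CM^{3/4}$, which proves (7). ∎

### 4.2 Optimal acquisition density

Let $d^*$ solve the convex program
$$N^*=\min\Big\{\sum_a\gamma_a^2d_a:\ \mathrm{diag}(d)\succeq\Sigma(\theta)\text{ for all }\theta\Big\}.$$
Let $N(M)$ be the infimum of $\sum_aR_a$ over the budgets of all schemes with ESS at least $M$ everywhere. Theorem 3 gives
$$(M-CM^{3/4})\,N^*\le N(M)\le n+(M+C\ell)\,N^*,$$
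where the additive $n$ comes from rounding. Thus $N^*$ is the price of one effective sample, and an optimal acquisition density over the factors is
$$q_{\rm opt}(a)\propto\gamma_a^2\,d_a^*.$$
Like the proposals of [1], it takes the noise power into account. It also accounts for the correlation between the presence of one factor and that of the others.

**Local optimality.** A bound on $\Sigma$ over all of $\mathbb R^n$ may be pessimistic at a given $\theta$. Let $d\in[1/4,\infty)^n$, and suppose that some exact scheme satisfies $\mathbb E_zN_a\le\gamma_a^2d_a$ for all $a$ and all $z\in B_d(\theta)$. By (8), $d$ dominates on that box. By Theorem 1, Table 1 with $M=1$ then draws an exact sample at $\theta$ with $\mathbb E_\theta N_a\le1+C\ell\gamma_a^2d_a$. So it is also within a logarithm of every locally achievable budget.

### 4.3 Connection with other approaches

The correlated pseudo-marginal method [8] reduces the quadratic cost, but it needs control of the random numbers inside the estimator. Our schemes see only independent realizations.

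Exact Markov chains can also be built from the penalty method [4], from Poisson estimators [5], or from the divide-and-conquer Bernoulli factories of [9]. Their total cost depends on the mixing of the chosen chain. With local updates, it can be nearly linear in sparse, rapidly mixing models. Theorem 3 covers every model (1) and identifies the leading constant.

Dughmi et al. [10] sample exactly from exponential weights with noisy scores. Their cost is polynomial in the number of states, which here can be $2^n$. Combinatorial Bernoulli factories [11] produce prescribed marginals, whereas we prescribe the whole Gibbs law. Continuous log-concave targets with stochastic queries are treated in [12].

Several of our ingredients are known:

- Equation (3) is the Gaussian decomposition behind the Hubbard–Stratonovich transform [14], stochastic localization [15] and the proximal sampler [16]. Theorem 2 is a variance bound of the kind used in those works.
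- Domination on $\mathbb R^n$ is a form of spectral independence [19] under all external fields.
- Noisy forces have been used as the thermal noise of Langevin dynamics in physics [17].
- One exact sample is known to remove the bias of self-normalized IS [18].

To our knowledge, the attainability of the information bound for all models (1), and the sharp $\log n$ overhead, are new.

## 5 Examples

In this section all noise powers equal $\gamma^2$.

**Example 1 (a latent path).** Let $x\in\{1,\dots,K\}^{T+1}$ and $p_\theta(x)=\prod_{t=1}^T\exp(\theta_{t,x_{t-1},x_t})$, so that $n=TK^2$. Consider noisy IS with the proposal $\bar p_\theta$, using $r$ evaluations of each factor on each sampled path. The log-weights have variance $T\gamma^2/r$. The asymptotic cost of one effective sample is therefore
$$rT\,e^{T\gamma^2/r}\ge e\gamma^2T^2.$$

Suppose that $\|\theta\|_\infty\le b$, and let $B$ be the box of half-width 1 around $\theta$. For $z\in B$, the law $\bar p_z$ is a Markov chain whose transitions satisfy Doeblin's condition with constant $\kappa=e^{-2(b+1)}$. Indicators at times $t<t'$ then have covariance at most $(1-\kappa)^{t'-t-1}$ in modulus. Summing along rows shows that $d\equiv K^2(1+2/\kappa)$ dominates on $B$.

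Run Table 1 with $M'=\max(2M,C\ell)$ in place of $M$. Theorem 1 applies with $\lambda=\ell$. In Theorem 2 we have $\delta\le2ne^{-M'/8}$, so $\delta/(1-\delta)\le1/M'$. We obtain an exact scheme with ESS at least $M$ at $\theta$, using
$$O\big(T(M+\log^2T)\big)$$
expected evaluations, with a constant that depends on $K$, $b$ and $\gamma$. Noisy IS uses of order $T^2M$.

**Example 2 (a shared parameter).** Let $x\in\{1,\dots,K\}$ and $p_\theta(x)=g(x)\prod_{t=1}^Te^{\theta_{t,x}}$. This is the latent variable model of [1, 2] on a finite parameter set.

Consider an exact scheme with ESS at least $M$ at $\theta$, and fix $x$. Test (8) against the vector with entries $1/\mathbb E_\theta N_{t,x}$ on the factors of $x$ and zero elsewhere. The Cauchy–Schwarz inequality then gives
$$\sum_t\mathbb E_\theta N_{t,x}\ge M\gamma^2T^2\,\bar p_\theta(x)\big(1-\bar p_\theta(x)\big).$$
Here the quadratic cost is unavoidable. In both examples $p_\theta(x)$ is a product of $T$ noisy factors, so the noise in $p_\theta(x)$ alone does not determine the cost.

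**Example 3 (spanning trees).** Let $\mathcal X$ be the set of spanning trees of a connected simple graph without bridges. Take $g=1$ and one noisy weight per edge. For all weights, the edge indicators are negatively correlated and have constant sum. Hence $\sum_{a'}|\Sigma_{aa'}|=2\Sigma_{aa}\le1/2$, and $d\equiv1/2$ dominates on $\mathbb R^n$. Every exact scheme with ESS at least $M$ everywhere needs a budget of at least $\gamma^2M/4$ per edge. Table 1 needs $1+\gamma^2(M+C\ell)/2$.

**Example 4 (the plug-in estimator).** Let $\mathcal X=\{0,1\}^n$, $g=1$ and $\phi(x)=x$, so that $d^*\equiv1/4$. Take $\theta=\mathbf 1$ and $f=\sum_ax_a$, whose variance is of order $n$. The uncorrected estimator $\bar p_u(f)$, with $u\sim\mathcal N(\theta,\frac4M\mathrm{Id})$, has bias of order $n/M$ for large $M$, by Taylor's formula. Its ESS is thus $O(M^2/n)$, which is comparable to $M$ only once $M$ is of order $n$.

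## 6 Conclusions

We have determined the cost of Monte Carlo inference from noisy factors, and the best allocation of that cost, over all adaptive methods. Both are governed by the diagonal matrices that bound the covariance of the factor indicators. The information bound is attained without bias, at an extra cost equal to that of $O(\log n)$ effective samples, and this overhead is sharp in general. The results concern finitely many noisy factors and integrals under the normalized target. They do not address the estimation of $Z$ or the running time.

## References

[1] F. Llorente, L. Martino, J. Read and D. Delgado-Gómez, "Optimality in noisy importance sampling," arXiv:2201.02432, 2022.

[2] M.-N. Tran, M. Scharth, M. K. Pitt and R. Kohn, "Importance sampling squared for Bayesian inference in latent variable models," arXiv:1309.3339, 2013.

[3] P. Fearnhead, O. Papaspiliopoulos, G. O. Roberts and A. Stuart, "Random-weight particle filtering of continuous time processes," *J. R. Stat. Soc. B*, 72, 2010.

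[4] D. M. Ceperley and M. Dewing, "The penalty method for random walks with uncertain energies," *J. Chem. Phys.*, 110, 1999.

[5] I. Sanderski, G. Gentinetta and G. Carleo, "Unbiased sampling from Boltzmann distributions with noisy energies," arXiv:2609.01204, 2026.

[6] C. Andrieu and G. O. Roberts, "The pseudo-marginal approach for efficient Monte Carlo computations," *Ann. Statist.*, 37, 2009.

[7] A. Doucet, M. K. Pitt, G. Deligiannidis and R. Kohn, "Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator," *Biometrika*, 102, 2015.

[8] G. Deligiannidis, A. Doucet and M. K. Pitt, "The correlated pseudomarginal method," *J. R. Stat. Soc. B*, 80, 2018.

[9] T. Stumpf-Fétizon and F. B. Gonçalves, "Scalable Bernoulli factory MCMC for intractable marginalised posteriors," arXiv:2505.05438, version of 2026.

[10] S. Dughmi, J. D. Hartline, R. Kleinberg and R. Niazadeh, "Bernoulli factories and black-box reductions in mechanism design," arXiv:1703.04143, 2017.

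[11] R. Paes Leme and R. Niazadeh, "Combinatorial Bernoulli factories with polynomially many coins," arXiv:2611.17223, 2026.

[12] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin, "High-accuracy log-concave sampling with stochastic queries," arXiv:2602.14342, 2026.

[13] J. G. Propp and D. B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Struct. Algorithms*, 9, 1996.

[14] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, 276, 2019.

[15] Y. Chen and R. Eldan, "Localization schemes: a framework for proving mixing bounds for Markov chains," FOCS, 2022.

[16] Y. T. Lee, R. Shen and K. Tian, "Structured logconcave sampling with a restricted Gaussian oracle," COLT, 2021.

[17] F. R. Krajewski and M. Parrinello, "Linear scaling electronic structure calculations and accurate statistical mechanics sampling with noisy forces," *Phys. Rev. B*, 73, 2006.

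[18] G. Cardoso, S. Samsonov, A. Thin, E. Moulines and J. Olsson, "BR-SNIS: bias reduced self-normalized importance sampling," NeurIPS, 2022.

[19] N. Anari, K. Liu and S. Oveis Gharan, "Spectral independence in high-dimensional expanders and applications to the hardcore model," FOCS, 2020.

[20] J. Wolfowitz, "The efficiency of sequential estimates and Wald's equation for sequential processes," *Ann. Math. Statist.*, 18, 1947.

[21] E. Kaufmann, O. Cappé and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, 17, 2016.

[22] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, 22, 1976.

## Appendix A. Bounded noise of unknown distribution

We use the standard Poisson and generating-function coins, described for example in [10, Section 2].

**Unbiased evaluations of $\theta_a$.** Suppose that the evaluations have mean $\theta_a$ and lie in a known interval of length $\gamma_a$. After rescaling to $[0,1]$, each one yields a coin whose probability of heads $\vartheta$ is the rescaled mean.

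Let $\varphi$ be the standard normal density. Propose $w$ from the density proportional to $\varphi(w)e^{\max(w,0)}$, and flip a Poisson$(|w|)$ number of coins. If $w\ge0$, accept when all are heads. If $w<0$, accept when all are tails. Repeat until acceptance.

The acceptance probability is $e^{\vartheta w-\max(w,0)}$, so the accepted value has law $\mathcal N(\vartheta,1)$. The expected total number of flips is
$$e^{-\vartheta^2/2}\int|w|\,\varphi(w)\,e^{\max(w,0)}\,\mathrm dw<3.$$
Undoing the rescaling gives an exact $\mathcal N(\theta_a,\gamma_a^2)$ observation. By Wald's identity, our upper bounds hold with an extra factor 3.

**Unbiased evaluations of $e^{\theta_a}$.** Suppose that the evaluations have mean $e^{\theta_a}$ and lie in a known interval $[\alpha,\beta]$, with $0<\alpha<\beta$. Each one yields a coin with probability of heads $(\beta-e^{\theta_a})/(\beta-\alpha)$.

Draw $j\ge1$ with probability $(1-\alpha/\beta)^j/(j\log(\beta/\alpha))$, and flip $j$ coins. By the logarithmic series, all are heads with probability $(\log\beta-\theta_a)/\log(\beta/\alpha)$. Return $\log\alpha$ in that case and $\log\beta$ otherwise.

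The result is a bounded unbiased evaluation of $\theta_a$, at expected cost $(\beta/\alpha-1)/\log(\beta/\alpha)$. The first case now applies.

## Appendix B. Proof of Theorem 3(c)

**The model.** Let $m=\lfloor n^{1/5}\rfloor$ and $\beta=1/6$. Let $U\in\mathbb R^{n\times m}$ have orthonormal columns and entries $\pm n^{-1/2}$, taken from a Hadamard matrix. The states are pairs $(x,y)\in\{\pm1\}^n\times\{\pm1\}^m$. Set $g=\exp(\beta x^\top Uy)$ and $\phi_a=(1+x_a)/2$. With $\eta=\theta/2$,
$$\bar p_\theta(x,y)\propto\exp(\beta x^\top Uy+\eta^\top x).$$

We verify domination by the argument of [14]. Write $\zeta=(x,y)$, extend $\eta$ by zeros, and put
$$A=\beta\begin{pmatrix}2\,\mathrm{Id}&U\\U^\top&2\,\mathrm{Id}\end{pmatrix}.$$
The eigenvalues of $A$ lie in $[1/6,1/2]$, and $\bar p_\theta(\zeta)\propto\exp(\frac12\zeta^\top A\zeta+\eta^\top\zeta)$.

Draw $w\mid\zeta\sim\mathcal N(A\zeta,A)$. Given $w$, the spins are independent with means $\tanh(w_i+\eta_i)$. The density of $w$ is proportional to $e^{-w^\top A^{-1}w/2}\prod_i\cosh(w_i+\eta_i)$, so its negative log-Hessian is at least $\mathrm{Id}$. The law of total variance and the Brascamp–Lieb inequality give $\mathrm{Var}(v^\top\zeta)\le2\|v\|^2$ for all $v$. Hence $\Sigma(\theta)\preceq\frac12\mathrm{Id}$.

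**Reduction.** Consider a scheme as in the statement, and put $\bar d=n^{-1}\sum_aR_a/\gamma_a^2$. Since $\Sigma_{aa}(0)=1/4$, inequality (7) gives $\bar d\ge M/8$ for $M$ above a universal constant. It therefore suffices to prove $\bar d\ge c\log n$.

Give the $\eta_a$ independent $\mathcal N(0,1)$ priors. Run the scheme, and draw $(x,y)$ from $\widehat p$. Apply (2) to indicator functions. It shows that, given $\eta$, the law of this draw is within $1/2$ of $\bar p_\theta$ in total variation. Define
$$h=\beta U^\top\tanh\eta,\qquad\omega=\frac{\log m}{2\pi},\qquad\Psi=\frac1m\sum_{j=1}^my_j\sin(\omega h_j),$$
where $\tanh$ acts coordinatewise. The map $\eta\mapsto h$ is 1-Lipschitz. We bound $\Psi$ from below using the accuracy of the scheme, and from above using its budget. All limits are as $n\to\infty$.

**Lower bound on $\Psi$.** Under the target, the marginal of $y$ is proportional to $\prod_a\cosh(\eta_a+\beta(Uy)_a)$. We have $|(Uy)_a|\le m/\sqrt n$ and $\|Uy\|^2=m$. By Taylor's formula, the logarithm of this product is, up to a term not depending on $y$,
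$$h^\top y+\tfrac12\beta^2y^\top Qy+O(m^2/\sqrt n),\qquad Q=U^\top\mathrm{diag}(\cosh^{-2}\eta_a)\,U.$$
The matrix $\mathbb EQ$ is a multiple of the identity, so $y^\top(\mathbb EQ)y$ is constant. Each entry of $Q$ has variance at most $1/n$, so
$$\mathbb E\max_y|y^\top(Q-\mathbb EQ)y|\le m^2/\sqrt n\to0.$$
Consequently, when $y$ follows the target, the law of $(\eta,y)$ is within $o(1)$ in total variation of the law $P'$ under which the $y_j$ are conditionally independent with means $\tanh h_j$.

Under $P'$, we have $\mathrm{Var}(\Psi\mid\eta)\le1/m$ and $\mathbb E[\Psi\mid\eta]=m^{-1}\sum_jk(h_j)$, where $k(t)=\tanh(t)\sin(\omega t)$ is $(1+\omega)$-Lipschitz. The Gaussian Poincaré inequality then gives $\mathrm{Var}(\Psi)=O(\omega^2/m)$.

Each $h_j$ is distributed as $\beta n^{-1/2}\sum_a\tanh\eta_a$. Let $\varphi_\sigma$ be the centered normal density with variance $\sigma^2=\beta^2\,\mathbb E\tanh^2\eta_1$. The Berry–Esseen bound for Lipschitz test functions gives
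$$\mathbb E\Psi=\int k\,\varphi_\sigma+O(\omega/\sqrt n).$$

The integral is the imaginary part of $\int\tanh(t)e^{\mathrm i\omega t}\varphi_\sigma(t)\,\mathrm dt$. Move the contour to the line $\mathrm{Im}\,t=\pi$, on which $|\tanh|\le1$. We cross one pole of $\tanh$, at $\mathrm i\pi/2$, with residue 1. Thus
$$\int k\,\varphi_\sigma=2\pi\varphi_\sigma(\mathrm i\pi/2)\,e^{-\pi\omega/2}+O(e^{-\pi\omega})=(2c_1+o(1))\,m^{-1/4},$$
where $c_1=\pi\varphi_\sigma(\mathrm i\pi/2)>0$ is universal.

By Chebyshev's inequality, $P'(\Psi\ge c_1m^{-1/4})\to1$. For the draw produced by the scheme, it follows that
$$\mathbb P(\Psi\ge c_1m^{-1/4})\ge\tfrac12-o(1). \tag{10}$$

**Upper bound on $\Psi$.** Let $\mathcal F$ be generated by the whole run and the final draw, so that $y$ is $\mathcal F$-measurable. The decisions of the scheme contribute factors to the likelihood that do not depend on $\eta$. Given $\mathcal F$, the $\eta_a$ are therefore independent Gaussians. Their variances are $1/(1+4N_a/\gamma_a^2)$, and their means $\widehat\eta_a$ satisfy $\mathbb E\widehat\eta_a^2\le1$. The Gaussian Poincaré inequality gives
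$$\mathrm{Var}(\Psi\mid\mathcal F)\le\omega^2/m. \tag{11}$$

Let $\chi$ be a random variable in $[-1,1]$, with an independent copy $\chi'$. For $|t|\le1/2$,
$$|\mathbb Ee^{\mathrm it\chi}|^2=\mathbb E\cos\big(t(\chi-\chi')\big)\le1-\tfrac23t^2\,\mathrm{Var}(\chi).$$
Apply this conditionally to each $\tanh\eta_a$, with $t=\pm\beta\omega/\sqrt n$, and multiply over $a$. This bounds $|\mathbb E[e^{\mathrm i\omega h_j}\mid\mathcal F]|$ for each $j$, and gives
$$|\mathbb E[\Psi\mid\mathcal F]|\le\exp(-\beta^2\omega^2\bar V/3),\qquad\bar V=\frac1n\sum_a\mathrm{Var}(\tanh\eta_a\mid\mathcal F). \tag{12}$$

By Markov's inequality, with probability at least $3/4$ we have both $n^{-1}\sum_aN_a/\gamma_a^2\le8\bar d$ and $n^{-1}\sum_a\widehat\eta_a^2\le8$. On this event, at least half of the indices satisfy both $N_a/\gamma_a^2\le32\bar d$ and $|\widehat\eta_a|\le6$.

For such an index, $\tanh'\ge\cosh^{-2}(7)$ within one posterior standard deviation of $\widehat\eta_a$. Hence $\mathrm{Var}(\tanh\eta_a\mid\mathcal F)\ge c/(1+\bar d)$, and so $\bar V\ge c/(1+\bar d)$. Combining (11), (12) and Chebyshev's inequality,
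$$\mathbb P\Big(\Psi\le e^{-c\omega^2/(1+\bar d)}+m^{-1/3}\Big)\ge\tfrac34-o(1). \tag{13}$$

For large $n$, the events in (10) and (13) intersect. Therefore $e^{-c\omega^2/(1+\bar d)}\ge\frac12c_1m^{-1/4}$. Since $\omega=(\log m)/(2\pi)$, this gives $1+\bar d\ge c\log m$. Hence $\bar d\ge c\log n$ for large $n$. ∎
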